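# How Close to IID Can Client-Edge Association Get? A Network-Strength Formula for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning, a mobile client may upload at any access point (AP) that it visits. This choice can bring the label distribution of every AP close to the global one. We determine how close the best offline association gets. There are $n$ clients with equal dataset sizes and independent label proportions, with suitably integrable densities, over a fixed number $C$ of classes. The APs, whose number may be nearly linear in $n$, are connected by links that are each shared by $\omega(\log^2 n)$ clients with overlapping label laws. If the fractional problem is strictly feasible, then with high probability the least total divergence is $\exp(-(1+o(1))\Sigma/(C-1))$. Here $\Sigma$ is the value of a convex program, an entropic version of the strength of a network. Suppose also that clients visit at most two APs, have a common mean label distribution, and satisfy explicit bandwidth and electrical-flow conditions. Then $\Sigma$ is asymptotic to $\log 2$ times the number of edge-disjoint spanning trees in the handover multigraph. The result concerns the optimum and does not give an efficient algorithm.**

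***Index Terms*—Hierarchical federated learning, mobility, non-IID data, client-edge association, discrepancy, spanning tree packing.**

## I. Introduction

Hierarchical federated learning (HFL) aggregates client models first at edge APs and then at a cloud server. A mobile client passes several APs before its upload deadline, so the system can choose where that client is counted. Liu, Zheng, Wu and Chen [1] use this choice to move the label distribution at each AP toward the global one. They round a linear program and compare the result, on Dirichlet label distributions, with an oracle that searches all associations. They do not analyze the value of that oracle. We ask: *how close to IID does the best association get, and which property of the trajectories decides this?*

Two natural guesses fail. Suppose that there are two classes and that each client chooses between two of the $m$ APs. Dividing the $n$ binary choices among the $m-1$ balance equations predicts $n/(m-1)$ bits of accuracy. This ignores bottlenecks. The minimum cut accounts for bottlenecks, but on a toroidal grid it predicts about twice the true number of bits. Under the conditions given below, the answer is the number of edge-disjoint spanning trees.

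A general answer faces three difficulties. (1) Many bottlenecks: every partition of the APs gives its own obstruction. (2) Label-dependent freedom: when labels are correlated with trajectories, part of the freedom of choice is spent on removing bias. (3) High dimension: there are $(m-1)(C-1)$ equations, and losing a constant factor per equation in a second moment estimate leaves an exponentially small success probability.

Our contributions are as follows.

- We define the strength of a fractional association. Under a connectivity assumption and strict feasibility, the largest strength gives the optimal divergence exponent up to a factor $1+o(1)$. The number of APs may grow with $n$, the topology may be irregular, and label laws may depend on trajectories.
- We evaluate the exponent for Dirichlet labels on cellular grids, and for homogeneous versions of both mobility patterns of [1] when $m=o(\sqrt n/\log n)$. Circling a common ring is asymptotically as good as any other mobility that visits the same numbers of APs.
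- We give a rounding argument whose loss per equation is absorbed locally, along a spanning tree. On grids it works with $\omega(\log^2 n)$ clients per AP, and order $\log n$ is necessary.

Section II gives the model and the main theorem. Section III evaluates the formula, and Section IV gives the construction and the converse. Sections V and VI discuss related work and conclude. The remaining proofs are in the appendices.

## II. Preliminaries

Logarithms are natural, and "whp" means with probability $1-o(1)$ as $n\to\infty$. The number of classes $C\ge2$ and a small $\rho>0$ are fixed, and implicit constants may depend on them.

### A. Federated Learning

There are $n$ clients and $m\ge2$ APs. Client $i$ has label distribution $d_i$, which we identify with its first $D=C-1$ coordinates. Datasets have equal size, so the global distribution is $\hat d=\frac1n\sum_i d_i$. Client $i$ uses bandwidth $c_{ij}\in[0,1]$ at AP $j$, whose capacity is $b_j$.

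**A1.** The $d_i$ are independent, with densities $f_i$ satisfying $\int f_i^{1+\rho}\le1/\rho$.

### B. Client Mobility Model

Client $i$ visits a known nonempty set $\mathcal S_i$ of APs. The density $f_i$ may depend on this set.

**A2.** There is a connected graph $G$ on the APs, and there are disjoint *pools* $\mathcal N_e$, $e\in G$, of $\Lambda$ clients each, where $\Lambda/\log^2n\to\infty$. The clients in $\mathcal N_e$ visit both ends of $e$, and their densities are at least $\rho$ on a common cube of side $\rho$.

Clients outside the pools may have arbitrary trajectories. Note that $m\le n$. Any fixed Dirichlet law meets the density conditions for small $\rho$.

### C. Problem Formulation

An *association* chooses $J_i\in\mathcal S_i$ for each client. It is *feasible* if every AP is used and no capacity is exceeded. Let $\bar d_j$ be the mean of the $d_i$ with $J_i=j$. The upward divergence of [1] and its optimum are

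$$\mathcal U(J)=\sum_j\|\bar d_j-\hat d\|_1,\qquad \mathcal U^*=\min_{J\text{ feasible}}\mathcal U(J),$$

where the norm is over all $C$ classes.

A *fractional association* $x$ gives each client a probability vector $x_i$ on $\mathcal S_i$. Its residual at AP $j$ is

$$R_j(x)=\sum_i x_{ij}(d_i-\hat d).$$

Let $\mathcal X$ be the polytope of fractional associations with $R_j(x)=0$ and $\sum_ix_{ij}c_{ij}\le b_j$ for all $j$. An instance is *strictly feasible* if some $x^0\in\mathcal X$ has the following two properties:

1. Each pool client puts mass at least $\rho$ on each end of its edge.
2. Each AP $j$ has at least $\rho\Lambda\deg_G(j)$ unused bandwidth.

For a partition $P$ of the APs into $|P|\ge2$ blocks, write $x_i(B)=\sum_{j\in B}x_{ij}$. Define

$$h_P(x)=-\sum_i\sum_{B\in P}x_i(B)\log x_i(B),\qquad \sigma(x)=\min_P\frac{h_P(x)}{|P|-1},\qquad \Sigma=\max_{x\in\mathcal X}\sigma(x).$$

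We call $\sigma(x)$ the *strength* of $x$. The entropy $h_P$ measures the freedom to move clients between blocks, and $|P|-1$ counts the vector equations that this freedom must serve. Both $h_P$ and $\sigma$ are concave and nonnegative, so $\Sigma$ is the value of a convex program.

**Theorem 1:** Assume A1 and A2. Whp, if the instance is strictly feasible, then

$$(C-1)\log\frac1{\mathcal U^*}=\Big(1+O\big((\log^2n/\Lambda)^{1/3}\big)\Big)\,\Sigma .$$

*Proof:* See Section IV. □

## III. Mobility Trajectory Analysis

### A. Labels Without Location Bias

Let $x^{\rm u}_{ij}=1/|\mathcal S_i|$ for $j\in\mathcal S_i$, and let $\ell_j=\sum_ix^{\rm u}_{ij}$. Let $\mathcal L^+$ be the pseudoinverse of the Laplacian of $G$, and put

$$\Psi(G)=\max_{\{j,j'\}\in G}\|\mathcal L^+(\mathbf e_j-\mathbf e_{j'})\|_2^2 .$$

**Theorem 2:** Assume A1 and A2. Suppose that all $d_i$ have the same mean, the sizes $|\mathcal S_i|$ are bounded, $b_j\ge2\ell_j$ for all $j$, and

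$$\Psi(G)\,\max_j\ell_j\,\log n=o(\Lambda^2).$$

Then, for a possibly smaller constant $\rho$, whp the instance is strictly feasible and $\Sigma\ge(1-o(1))\sigma(x^{\rm u})$.

*Proof:* See Appendix E. □

**Corollary 1:** In Theorem 2, suppose that $|\mathcal S_i|\le2$. Form the *handover multigraph*, with one edge $\mathcal S_i$ for each client that visits two APs. If its maximum number of edge-disjoint spanning trees is $\psi$, then whp

$$\mathcal U^*=2^{-(1+o(1))\psi/(C-1)}.$$

*Proof:* Let $\partial P$ be the set of edges joining different blocks. Then $h_P(x)\le|\partial P|\log2$, with equality at $x^{\rm u}$. The Tutte–Nash-Williams theorem [10], [11] states that $\psi=\lfloor\min_P|\partial P|/(|P|-1)\rfloor$. Since $\psi\ge\Lambda\to\infty$, Theorems 1 and 2 give the claim. □

For example, take a square toroidal grid with $\Lambda$ clients on each edge, i.i.d. Dirichlet labels, and $b_j\ge4\Lambda$. The Fourier expansion of the Laplacian gives $\Psi(G)=O(\log m)$. The grid is 4-edge-connected, so $|\partial P|\ge2\Lambda|P|$, with equality for singletons. Whenever $\Lambda/\log^2n\to\infty$, we obtain whp

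$$\mathcal U^*=2^{-(1+o(1))\,n/((m-1)(C-1))}.$$

The condition on $\Lambda$ is necessary up to one logarithmic factor. With probability $e^{-O(\Lambda)}$, all $4\Lambda$ visitors of a given AP exceed the mean share of the first class by a constant. These events are independent for pairwise nonadjacent APs. If $\Lambda\le c\log m$ for a small constant $c$, then whp one of them occurs and $\mathcal U^*=\Omega(1)$.

### B. Periodic and Random Mobility

Let clients start independently and uniformly and move for $\tau\ge1$ slots. In each slot a client stays with probability $p\in(0,1)$, where $\tau$ and $p$ are fixed. Otherwise it moves to the next AP of a common cycle through all APs (*periodic pattern*), or to a uniformly chosen other AP (*random pattern*).

**Corollary 2:** Let labels be i.i.d. from a fixed Dirichlet law, independently of the trajectories. Suppose that $3\le m=o(\sqrt n/\log n)$ and $b_j\ge3n/m$. Under either pattern, whp

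$$\mathcal U^*=\exp\Big(-(1+o(1))\frac{n\,\mathbb E\log|\mathcal S_1|}{(m-1)(C-1)}\Big).$$

*Proof:* See Appendix E. □

The partition into singletons always gives $\Sigma\le\sum_i\log|\mathcal S_i|/(m-1)$. Both patterns therefore attain the largest exponent that Theorem 1 allows for their trajectory sizes.

## IV. Design of a Near-Optimal Association

Put $\eta=K(\log^2n/\Lambda)^{1/3}=o(1)$, where the large constant $K$ is chosen last. Fix a rooted spanning tree $T$ of $G$. For $e\in T$, let $V_e$ be the set of APs below $e$, and let

$$\Gamma_e(x)=\sum_{j\in V_e}R_j(x).$$

Since the residuals sum to zero, $\|R_j\|_\infty\le m\|\Gamma\|_\infty$. Let $t(P)$ be the number of edges of $T$ cut by $P$. Write $P\circ J$ for the map that sends each client to the block containing $J_i$.

The *record* of client $i$ tells which cell of a grid of side $n^{-4}$ contains $d_i$, and whether $f_i(d_i)\le n^{3/\rho}$. Let $\tilde d_i$ be the lowest corner of that cell.

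**Lemma 1:**

(a) We have $t(P)\ge|P|-1$, and at most $n^{3t}$ partitions have $t(P)=t$. If every pool client has mass at least $\rho'$ at both ends of its edge, then $h_P(x)\ge\rho'\Lambda t(P)$.

(b) Whp every client is *regular*: given its record, $d_i$ has density at most $n^{O(1)}$.

(c) Whp the following holds for all $e=\{j,j'\}\in G$ and all $v\in\mathbb R^D$. By shifting signed amounts of size $O(\|v\|/\Lambda)$ of each client in $\mathcal N_e$ between $j$ and $j'$, one can add $v$ to $R_j$ and subtract it from $R_{j'}$.

*Proof:* See Appendix A. □

In particular, strict feasibility implies $\Sigma\ge\rho\Lambda$.

### A. Pins and Switches

Each client in the pool of a tree edge is *pinned* to its lower end with probability $q=\rho\eta^2$, and to its upper end with probability $q$. Pins are independent of each other and of the labels. All other clients are *free*. Set aside one client $i_0$ pinned to the root. In each pool, match clients pinned to opposite ends, without looking at their labels.

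For a pair $(i,i')$ on $e$, with $i$ at the lower end, put $w=d_{i'}-d_i$. Swapping the pair adds $w$ to $\Gamma_e$ and leaves the other $\Gamma_{e'}$ unchanged.

Let $r=\rho/2$. By A2, the density of $(d_i+d_{i'},w)$ is at least $2^{-D}\rho^2$ on a product of two cubes of side $\rho$, the second being $[-r,r]^D$. We can thus generate the pair by first tossing a coin with a fixed success probability. On success, the sum and $w$ are drawn independently and uniformly from these cubes.

By Chernoff's bound, whp $i_0$ exists and each tree edge has at least $k=\lfloor c_0\eta^2\Lambda\rfloor$ successful pairs, for a constant $c_0>0$. Call $k$ of them the *switches* of the edge, with differences $w_{e,1},\dots,w_{e,k}$. Note that $k\asymp K^3\log^2n/\eta$.

Let $\mathcal G$ reveal the pins, the coins, the records of the free clients and of $i_0$, the sum of each switch, and the labels of all other pinned clients. Given $\mathcal G$, the $w_{e,l}$ are uniform, and all unrevealed variables are independent.

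For a placement $J$ of the free clients, put the pinned clients at their pins. Let $\Gamma^\circ(J)$ be the value of $\Gamma$ after both labels in each switch are replaced by their average. Setting the switches then yields the values

$$\Gamma_e=\Gamma_e^\circ(J)+\tfrac12\sum_{l=1}^k\pm w_{e,l}. \tag{1}$$

Let $\tilde\Gamma(J)$ be $\Gamma^\circ(J)$ computed with $\tilde d_i$ in place of $d_i$ for the free clients and $i_0$. It is $\mathcal G$-measurable and within $1$ of $\Gamma^\circ(J)$.

Put $L=c_1k$, where the constant $c_1$ is fixed in Appendix C and does not depend on $K$. Let $\mathcal J$ be the set of placements with $\|\tilde\Gamma(J)\|_\infty\le L$ that leave at least $k\deg_T(j)$ unused bandwidth at each AP $j$. Every setting of the switches turns a member of $\mathcal J$ into a feasible association.

If $\mathcal J\ne\emptyset$, let $s\ge0$ be the largest number for which some probability measure $\mu$ on $\mathcal J$ satisfies

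$$\mu\{J:P\circ J=\pi\}\le e^{-(|P|-1)s}\quad\text{for all }P\text{ and all maps }\pi. \tag{2}$$

We choose $\mu$ as a function of $\mathcal J$, so $s$ and $\mu$ are $\mathcal G$-measurable.

### B. Coarse Stage

To bound $s$ from below, we use a version of the self-balancing walk of [9] with several options per step.

> **Algorithm 1: Balanced Sampling.**
> **Input:** a fractional association $x$, and vectors $g_{ij}$ with $\sum_jx_{ij}g_{ij}=0$ and $\|g_{ij}\|_2\le\gamma$.
> Set $W=0$ and $M=40\gamma^2\eta^{-2}\log n$. For $i=1,\dots,n$:
> 1. If $|\langle W,g_{ij}\rangle|\le\eta M$ for all $j\in\mathcal S_i$, set $p_{ij}=x_{ij}(1-\langle W,g_{ij}\rangle/M)$. Otherwise set $p_{ij}=x_{ij}$.
> 2. Draw $J_i$ from $p_i$, and add $g_{iJ_i}$ to $W$.

**Lemma 2:** Always $|p_{ij}-x_{ij}|\le\eta x_{ij}$. For any fixed set of at most $n^2$ vectors $\theta$, with probability $1-O(n^{-3})$ the final $W$ satisfies $|\langle\theta,W\rangle|\le40\gamma\|\theta\|_2\log n/\eta$ for all of them.

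**Proposition 1:** Whp, if the instance is strictly feasible, then $\mathcal J\ne\emptyset$ and $s\ge(1-10\eta)\Sigma$.

*Proof of both statements:* See Appendix B. □

### C. Fine Stage

The switches of one edge offer only $2^k$ values, which may be far too few to reach the desired accuracy. They can nevertheless imitate Lebesgue measure against any test function chosen independently of them.

**Lemma 3:** For every constant $B$ there is $c_1>0$ with the following property for large $n$. Let $\log^2n\le k\le n$ and $L=c_1k$, and let $w_1,\dots,w_k$ be independent and uniform on $[-r,r]^D$. One can construct a random finite measure $\nu\geq0$ on the sums $\frac12\sum_l\pm w_l$, and an event of probability at least $1-n^{-B}$, conditionally on which

$$\mathbb E\Big(\int\phi\,d\nu-\int\phi(y)\,dy\Big)^2\le n^{-B}\|\phi\|_2^2 \tag{3}$$

for every bounded measurable $\phi$ supported in $[-2L,2L]^D$.

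**Proposition 2:** Whp, if $\mathcal J\ne\emptyset$, then $\mathcal U^*\le2Dm^2e^{-s/D}$.

*Proof of both statements:* See Appendix C. □

### D. Converse

**Proposition 3:** Whp, if the instance is strictly feasible, then $D\log(1/\mathcal U^*)\le\Sigma/(1-\eta)$.

*Proof:* See Appendix D. □

Since $\Sigma\ge\rho\Lambda$, we have $\log m=o(\eta\Sigma)$. Propositions 1–3 now prove Theorem 1.

## V. Related Works and Discussion

*Client-edge association.* The objective, the mobility patterns and the oracle come from [1]. Dependent rounding [14], which is used there, and Beck–Fiala rounding [15] give worst-case guarantees at the scale of individual clients. Our results describe the much smaller scale that random labels make possible.

*Random partitioning.* The closest results we know allow every item to enter every part. Karmarkar, Karp, Lueker and Odlyzko [2] found the optimum $\Theta(\sqrt n\,2^{-n})$ for two parts. Costello [7] and Turner, Meka and Rigollet [8] treated vectors. For a fixed number $m$ of parts, the exponential scale $m^{-n/(m-1)}$ appears in [4], and Bovier and Kurkova [5] proved a Poisson limit for parts of equal size. Borgs, Chayes, Mertens and Pittel [6] obtained an entropy bound for two parts of prescribed sizes. Several of these results are sharper than ours in their settings. Theorem 1 allows a different eligible set for each item, label laws that depend on that set, and a nearly linear number of parts. Restricted eligibility is what makes the minimum over partitions necessary.

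*Tools.* The form of $\sigma$ is familiar from tree packing [10], [11] and from multiterminal secrecy capacity [12]. Lemma 2 adapts [9], and the covering step of Lemma 3 is Lueker's argument [3]. The collision estimate follows the use of subset sums as hash functions [16]. The union bound over partitions is in the spirit of cut sampling [17].

*Limitations.* We treat real-valued label proportions, equal dataset sizes and a fixed number of classes. The fine stage proves existence only. We do not know whether A2 can be replaced by polylogarithmic edge connectivity without large pools.

## VI. Conclusion

Under A1, A2 and strict feasibility, the best offline association has divergence $\exp(-(1+o(1))\Sigma/(C-1))$ whp. The exponent is set by the partition of the network that has the least freedom of association per balance equation. For two-AP trajectories under the conditions of Theorem 2, each edge-disjoint spanning tree is asymptotically worth $1/(C-1)$ bits of accuracy.

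## Appendix A: Proof of Lemma 1

(a) Removing the $t$ cut edges leaves $t+1$ components, each contained in a block. So $|P|\le t+1$, and there are at most $m^t(t+1)^{t+1}\le n^{3t}$ such partitions. A pool client of a cut edge gives some block a mass in $[\rho',1-\rho']$, so it contributes entropy at least $\rho'$.

(b) By A1 and Markov's inequality, $\Pr(f_i(d_i)>n^{3/\rho})\le n^{-3}/\rho$. Records of probability below $n^{-4D-2}$ have total probability $O(n^{-2})$. Outside these events, the conditional density is at most $n^{3/\rho+4D+2}$. Take a union bound over the clients.

(c) Whp, in every pool, each corner subcube of side $\rho/4$ of the common cube contains $\Omega(\Lambda)$ labels. In any direction, two opposite corner subcubes are at least $\rho/2$ apart. If $\bar d$ is the pool mean, it follows that

$$Z=\sum_{i\in\mathcal N_e}(d_i-\bar d)(d_i-\bar d)^{\top}\succeq\Omega(\Lambda)I.$$

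Shift the amounts $\lambda_i=(d_i-\bar d)^{\top}Z^{-1}v$. They satisfy $\sum_i\lambda_i=0$ and $\sum_i\lambda_i(d_i-\hat d)=v$. □

## Appendix B: The Coarse Stage

*Proof of Lemma 2:* The first claim is immediate. Put

$$A_i=\sum_jx_{ij}g_{ij}g_{ij}^{\top},\qquad \zeta_i=g_{iJ_i}-\mathbb E[g_{iJ_i}\mid\text{past}].$$

Define $W'_0=0$ and $W'_i=(I-A_i/M)W'_{i-1}+\zeta_i$. This process equals $W$ until the test in Step 1 first fails.

Fix $i$ and $\theta$. Set $\theta_i=\theta$ and $\theta_{l-1}=(I-A_l/M)\theta_l$. These vectors are deterministic, and $\langle\theta,W_i'\rangle=\sum_{l\le i}\langle\theta_l,\zeta_l\rangle$. Since $0\preceq A_l\preceq MI$,

$$\|\theta_{l-1}\|_2^2\le\|\theta_l\|_2^2-\theta_l^{\top}A_l\theta_l/M.$$

The martingale therefore has total conditional variance at most $V=2M\|\theta\|_2^2$ and increments at most $b=2\gamma\|\theta\|_2$. Freedman's inequality [13] bounds the probability of a deviation $u$ by $2\exp(-u^2/(2V+2bu/3))$. For $u=40\gamma\|\theta\|_2\log n/\eta$, this is at most $2n^{-5}$.

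Apply the bound to each $g_{ij}$ at time $i-1$, where $u\le\eta M$, and to the given vectors at time $n$. With probability $1-O(n^{-3})$, no test fails and the claimed bounds hold. □

*Proof of Proposition 1:* Fix a strictly feasible instance, and let $z$ attain $\Sigma$. Put $x=(1-\eta)z+\eta x^0\in\mathcal X$. By concavity and Lemma 1(a),

$$h_P(x)\ge(1-\eta)(|P|-1)\Sigma+\eta\rho\Lambda t(P). \tag{4}$$

*Balance.* Order the APs by depth-first search, so that each $V_e$ is an interval. Let the vector $v_{ij}$ hold a copy of $d_i-\hat d$ for every dyadic interval containing $j$, and hold $c_{ij}$ in a coordinate reserved for AP $j$. Its other entries are zero. Run Algorithm 1 with $g_{ij}=v_{ij}-\sum_{j'}x_{ij'}v_{ij'}$, so that $\gamma=O(\sqrt{\log n})$.

Each $V_e$ is a disjoint union of $O(\log n)$ dyadic intervals, and $\Gamma(x)=0$. By Lemma 2, whp both $\|\Gamma(J)\|_\infty$ and all bandwidth deviations from $x$ are $O(\log^2n/\eta)$.

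*Coupling with the pins.* A pool client has $q\le\eta x_{ij}$ at both ends of its edge $e$. We can therefore realize its step as follows. If it is pinned, it goes to its pin. If it is free, it uses the probabilities $(p_{ij}-q\mathbf 1[j\in e])/(1-2q)$. Given all pins and the past, every free client then uses probabilities within a factor $1\pm2\eta$ of $x_i$.

A block of mass $y$ under $x_i$ is consequently chosen with conditional probability at most

$$y+2\eta\min(y,1-y)\le y\big(1+4\eta\log(1/y)\big)\le y^{1-4\eta}.$$

Hence, for each map $\pi$ from free clients to blocks,

$$\Pr(P\circ J=\pi\mid\text{pins})\le\prod_{i\text{ free}}x_i(\pi_i)^{1-4\eta}. \tag{5}$$

*Entropy.* Let

$$Y_P=\sum_{i\text{ free}}\min\{-\log x_i((P\circ J)_i),\,4\log n\}.$$

Given the preceding steps, client $i$ is free and chooses a block $B$ with probability at least $(1-2\eta)x_i(B)$. Truncating at $4\log n$ reduces $h_P(x)$ by at most $4mn^{-3}\log n\le1$.

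For $\lambda=\eta/(4\log n)$ and $0\le y\le4\log n$, we have $e^{-\lambda y}\le1-(1-\eta)\lambda y$. Multiplying the conditional expectations gives $\mathbb Ee^{-\lambda Y_P}\le\exp(-(1-3\eta)\lambda(h_P(x)-1))$. Thus, by (4) and for large $K$,

$$\Pr\big(Y_P\le(1-4\eta)(h_P(x)-1)\big)\le e^{-\eta\lambda(h_P(x)-1)}\le n^{-5t(P)}.$$

By Lemma 1(a), whp none of these events occurs.

*Conclusion.* Whp over the pins, the balance and entropy bounds hold together with conditional probability at least $1/2$. Condition on them, and call the resulting law on placements $\mu'$. By (4), (5) and $\eta\Sigma\to\infty$,

$$\mu'\{P\circ J=\pi\}\le2e^{-(1-4\eta)^2(h_P(x)-1)}\le e^{-(|P|-1)(1-10\eta)\Sigma}.$$

It remains to check that $\mu'$ is supported on $\mathcal J$. By Hoeffding's inequality, whp $\|\sum_lw_{e,l}\|_\infty=O(\sqrt{k\log n})=o(k)$ for every $e$. Equation (1) then gives $\|\tilde\Gamma(J)\|_\infty\le O(k/K^3)+o(k)\le L$ for large $K$. Finally, $x$ leaves bandwidth $\eta\rho\Lambda\deg_G(j)$ unused at AP $j$, while $k$ and $\log^2n/\eta$ are both $o(\eta\Lambda)$. □

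## Appendix C: The Fine Stage

*Proof of Lemma 3:* Set aside $w_1$ and a group of $k'=O(\log n)$ further vectors. Put $\delta=n^{-B'}$. The constants $B'$ and $k'/\log n$ are taken large in terms of $B$.

*Covering a small cube.* Let $Q=[-r/2,r/2]^D$. Start from $S=[-\delta,\delta]^D$ and, using the remaining vectors one at a time, replace $S$ by $Q\cap(S\cup(S+w))$. Let $p$ be the fraction of $Q$ covered by $S$.

The increase in $p$ has mean $2^{-D}p(1-p)$ and is at most $\min(p,1-p)\le2p(1-p)$. With probability at least $2^{-D-2}$, the odds $p/(1-p)$ therefore grow by a factor of at least $1+2^{-D-1}$. They never decrease. After $O(\log n)$ steps, with probability $1-n^{-B-1}$, the uncovered volume is less than $\delta^D$. Every point of $Q$ is then within $2\delta$ of a subset sum, in the maximum norm.

*Covering a large cube.* Fix finitely many unit vectors $u$ such that every unit vector has inner product at least $0.9$ with one of them. At least $k/2$ vectors are still unused. Except with probability $e^{-\Omega(k)}$, for each $u$ there are $\Omega(k)$ of them within Euclidean distance $r/100$ of $ru/4$.

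If $\|y\|_2\ge r/2$, subtracting such a vector for a suitable $u$ reduces $\|y\|_2$ by at least $r/10$. For small $c_1$, every point of $[-4L,4L]^D$ can thus be moved into $Q$.

By Hoeffding's inequality, the sum of all vectors not set aside has maximum norm at most $L$, except with probability $e^{-\Omega(k)}$. Their signed sums $\frac12\sum\pm w_l$ are therefore $2\delta$-dense in $[-3L,3L]^D$. This is the event in the lemma. Condition on these vectors.

*Smoothing.* Let $\nu_0$ be Lebesgue measure on $[-3L,3L]^D$, and let $\nu_1$ be its image under the map to a nearest such signed sum. Let $\nu_2$ be the law of a uniformly signed half-sum of the $k'$ reserved vectors. Define $\nu$ as $\nu_1*\nu_2$ translated by $w_1/2$.

The same translate of $\nu_0*\nu_2$ equals Lebesgue measure on $[-2L,2L]^D$, because $(k'+1)r\le L$. The density of $w_1/2$ is at most $r^{-D}$. By Plancherel's theorem, the left side of (3) is at most

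$$r^{-D}\|\phi\|_2^2\,\sup_\xi|\hat\nu_1(\xi)-\hat\nu_0(\xi)|^2\,\mathbb E|\hat\nu_2(\xi)|^2.$$

For $\|\xi\|_\infty\le2/r$, we have $|\hat\nu_1-\hat\nu_0|=O(L^D\delta)$. For other $\xi$, we have $|\hat\nu_1-\hat\nu_0|=O(L^D)$ and

$$\mathbb E|\hat\nu_2(\xi)|^2=\Big(\frac12+\frac12\prod_{a=1}^D\frac{\sin(r\xi_a)}{r\xi_a}\Big)^{k'}\le(3/4)^{k'}.$$

Since $L\le n$, both cases give (3). □

*Proof of Proposition 2:* Condition on $\mathcal G$, with the free clients and $i_0$ regular and $\mathcal J\ne\emptyset$. Put $\varepsilon=e^{-s/D}\le1$. It suffices to find $J\in\mathcal J$ and signs in (1) with $\|\Gamma\|_\infty\le\varepsilon$.

*Fixing the global mean.* Client $i_0$ lies in no $V_e$, so its label affects $\Gamma^\circ$ only through $\hat d$. Given all other unrevealed variables, $\hat d$ has density at most $n^{A_0}$ for a constant $A_0$. It also lies in a $\mathcal G$-measurable cube of side $n^{-4}$.

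We may thus replace $\hat d$ by an arbitrary fixed point $a$ of that cube, provided that the failure probability is $o(n^{-A_0})$ uniformly in $a$. After this replacement, $\Gamma^\circ$ is independent of the $w_{e,l}$ and is still within $1$ of $\tilde\Gamma$.

Let $g$ be the density of $-\Gamma^\circ(J)+\varepsilon U$, where $J\sim\mu$ and $U$ is uniform on $[-1,1]^{D(m-1)}$. All its coordinates are supported in $[-2L,2L]$. For $I\subseteq T$, let $g_I$ be its marginal on the edges in $I$.

*Collision bound.* We claim that, for a constant $A$ depending only on $C$ and $\rho$,

$$\mathbb E\|g_I\|_2^2\le n^{A|I|}\qquad(I\ne\emptyset). \tag{6}$$

Let $J,J'$ be independent samples from $\mu$. The left side is at most $(2\varepsilon)^{-D|I|}$ times the probability that $\Gamma_e^\circ(J)$ and $\Gamma_e^\circ(J')$ are within $2\varepsilon$ for all $e\in I$.

Let $P$ consist of the $|I|+1$ components of $T-I$. For each free client, join the blocks containing $J_i$ and $J'_i$. Merging connected blocks gives a coarser partition $P'$, with $\kappa$ blocks say. There are at most $m^{|I|+1}$ possibilities for $P'$. Each has probability at most $\varepsilon^{D(\kappa-1)}$ by (2), because $P'\circ J=P'\circ J'$.

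Fix $J,J'$. Choose $|I|+1-\kappa$ free clients whose joins form a spanning forest, and condition on all other labels. On the collision event, the total residual of each block of $P$ differs between $J$ and $J'$ by at most $2m\varepsilon$.

Sum these differences over one side of a forest edge. All forest clients cancel except the one belonging to that edge. Its label is therefore confined to a known cube of side $4m^2\varepsilon$. By regularity, the collision probability is at most $(n^{O(1)}\varepsilon^D)^{|I|+1-\kappa}$. Multiplying the bounds, the powers of $\varepsilon$ cancel and (6) follows.

*Hitting the target.* Apply Lemma 3 to each tree edge with $B=A+A_0+3$. This fixes $c_1$. Condition on all the resulting events, which costs probability at most $mn^{-B}$.

On $[-2L,2L]^D$, write $\nu_e=\mathrm{Leb}+\omega_e$. The signed measures $\omega_e$ are independent of each other and of $g$. Expanding the product,

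$$Z:=\int g\,d\bigotimes_{e\in T}\nu_e=1+\sum_{\emptyset\ne I\subseteq T}\int g_I\,d\bigotimes_{e\in I}\omega_e .$$

Apply (3) to one edge at a time, and then apply (6). The term indexed by $I$ has second moment at most $n^{(A-B)|I|}$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathbb E(Z-1)^2}\le\big(1+n^{(A-B)/2}\big)^m-1\le2m\,n^{(A-B)/2}.$$

So $Z>0$ except with total probability $O(n^{A+2-B})=o(n^{-A_0})$. When $Z>0$, some $J\in\mathcal J$ and some setting of the switches give $\|\Gamma\|_\infty\le\varepsilon$. Every AP is used, so $\mathcal U\le2D\sum_j\|R_j\|_\infty\le2Dm^2\varepsilon$. □

## Appendix D: Proof of Proposition 3

Condition on the records of all clients, and assume that all are regular. Let $\tilde R_j$ be the residual computed from the $\tilde d_i$, so that $\|R_j-\tilde R_j\|_\infty\le n^{-3}$.

Let $\mathcal X'$ be the set of fractional associations that respect bandwidth and have $\|\tilde R_j\|_\infty\le2n^{-3}$ for all $j$. It is determined by the records. It contains $\mathcal X$ and every feasible $J$ with $\mathcal U(J)\le n^{-4}$. We may assume that it is nonempty.

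For a large constant $K'$, put $\lambda=K'\log n$. Let $z$, chosen as a function of the records, attain

$$\Sigma'=\max_{x\in\mathcal X'}\min_P\frac{h_P(x)+\lambda t(P)}{|P|-1}.$$

Since $\Sigma'\ge\lambda$, we have $\delta:=e^{-\Sigma'/D}\le n^{-4}$.

*Every solution has a bottleneck.* Suppose that $J$ is feasible and $\mathcal U(J)\le\delta$. Put $I_P(J)=-\sum_i\log z_i((P\circ J)_i)$. The derivative of $h_P$ at $z$ in the direction $J-z$ is $I_P(J)-h_P(z)$, possibly $+\infty$.

By optimality of $z$, this derivative is nonpositive for at least one minimizing partition. For that partition,

$$I_P(J)\le(|P|-1)\Sigma'-\lambda t(P).$$

The numbers $e^{-I_P}$ sum to one over all maps from clients to blocks. So at most $e^{(|P|-1)\Sigma'-\lambda t(P)}$ maps satisfy this inequality.

*Union bound.* Fix such a map, and let $n_B\ge1$ be the number of clients it sends to block $B$. It determines the block residuals $\sum_{j\in B}R_j$, which must have maximum norm at most $n\delta$.

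Choose one client in each block except one block $B_0$, and condition on all other labels. The map from the chosen labels to the residuals of their blocks is affine. Its linear part is $(I-\alpha\mathbf 1^{\top})\otimes I_D$, where $\alpha_B=n_B/n$, and has determinant $(n_{B_0}/n)^D\ge n^{-D}$.

The required event therefore has probability at most $(n^{O(1)}\delta^D)^{|P|-1}$. By Lemma 1(a), for large $K'$,

$$\Pr(\mathcal U^*\le\delta\mid\text{records})\le\sum_Pn^{O(t(P))}e^{-\lambda t(P)}=o(1).$$

*Comparing $\Sigma'$ with $\Sigma$.* We have $\|\Gamma(z)\|_\infty\le3n^{-2}$. Lemma 1(c), applied along $T$, gives a shift $\Delta$ with entries $O(n^{-2})$ that cancels the residuals of $(1-\eta)z$.

Under strict feasibility, $x^0+\Delta/\eta$ is a fractional association that respects bandwidth. It gives each pool client mass at least $\rho/2$ at both ends of its edge. Hence $x=(1-\eta)z+\eta(x^0+\Delta/\eta)$ lies in $\mathcal X$, and

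$$h_P(x)\ge(1-\eta)h_P(z)+\tfrac12\eta\rho\Lambda t(P)\ge(1-\eta)\big(h_P(z)+\lambda t(P)\big).$$

Thus $\Sigma\ge(1-\eta)\Sigma'$. □

## Appendix E: The Mobility Patterns

*Proof of Theorem 2:* For an oriented edge $e=(j,j')$ of $G$, put

$$\varphi_e=\mathcal L^+(\mathbf e_j-\mathbf e_{j'}),\qquad F_e=\sum_{l}\varphi_e(l)R_l(x^{\rm u}).$$

The flow $F$ has divergence $R(x^{\rm u})$. Let $\alpha_i$ be the average of $\varphi_e$ over $\mathcal S_i$, and let $\bar\alpha$ be the mean of the $\alpha_i$. Then $F_e=\sum_i(\alpha_i-\bar\alpha)d_i$. This has mean zero, and

$$\sum_i(\alpha_i-\bar\alpha)^2\le\sum_l\ell_l\varphi_e(l)^2\le\Psi(G)\max_l\ell_l.$$

Hoeffding's inequality gives $\max_e\|F_e\|=o(\Lambda)$ whp. Cancel this flow by Lemma 1(c). The pools are disjoint and the sizes $|\mathcal S_i|$ are bounded, so the resulting $x$ satisfies $x=(1+o(1))x^{\rm u}$ entrywise.

All residuals of $x$ vanish. Its unused bandwidth at AP $j$ is at least $\ell_j/2=\Omega(\Lambda\deg_G(j))$. Thus $x$ witnesses strict feasibility. Finally, $x$ is a mixture of $x^{\rm u}$, with weight $1-o(1)$, and another fractional association. Concavity gives $\sigma(x)\ge(1-o(1))\sigma(x^{\rm u})$. □

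*Proof of Corollary 2:* Whp $\ell_j=(1+o(1))n/m$ for all $j$. Take the pools among clients that visit exactly two APs.

For the periodic pattern, $G$ is the cycle and $\Lambda\asymp n/m$. Here $\Psi(G)\le m$, since the potential $\varphi_e$ has mean zero and range at most one. For the random pattern, $G$ is complete, $\Lambda\asymp n/m^2$, and $\Psi(G)=2/m^2$. Theorem 2 applies in both cases.

Since $\Sigma\le\sum_i\log|\mathcal S_i|/(m-1)$, it remains to bound $\sigma(x^{\rm u})$ from below. Let $S$ be a uniformly rotated arc of $a\ge2$ APs. Fix a partition with $\kappa$ blocks, and let $N$ be the number of blocks that meet $S$. Concavity of $-y\log y$ on $[1/a,1]$ shows that a uniform point of $S$ has block entropy at least

$$\frac{N-1}{a-1}\log a.$$

A block of size $b$ meets at least

$$\min(m,b+a-1)\ge a+(b-1)\frac{m-a}{m-1}$$

of the $m$ rotations. Summing over the blocks gives $\mathbb E[N-1]\ge(\kappa-1)(a-1)/(m-1)$. The expected entropy is thus at least $(\kappa-1)\log a/(m-1)$.

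The same bound holds for a uniform $a$-subset, which is an arc of a uniformly random cyclic order. Averaging over the trajectory size gives, under both patterns,

$$\mathbb Eh_P(x^{\rm u})\ge(|P|-1)\,\frac{n\,\mathbb E\log|\mathcal S_1|}{m-1}.$$

Also $\mathbb Eh_P(x^{\rm u})=\Omega(\Lambda t(P))$, and $h_P(x^{\rm u})$ is a sum of bounded independent terms. Chernoff's bound and Lemma 1(a) show that whp $h_P(x^{\rm u})\ge(1-o(1))\mathbb Eh_P(x^{\rm u})$ for all $P$ at once. Theorem 1 completes the proof. □
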